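# FAIRLET DECOMPOSITION IN EVERY FIXED DIMENSION: AN APPROXIMATION SCHEME IN ALMOST-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fairlet decomposition splits red and blue points into small balanced groups, and it is the standard route to clusterings that satisfy balance constraints exactly. Known fast algorithms for it lose a factor that grows with the input size or with the balance parameters. We show that this loss is unnecessary. For every fixed dimension $d$, balance parameters $(r,b)$ and $\varepsilon>0$, we compute a $(1+\varepsilon)$-approximate fairlet decomposition in time $n^{1+o(1)}$. This gives a $(3+\varepsilon)$-approximation for fair $k$-median in almost-linear time, for every $k$ and with no violation of fairness. The main ingredient is an approximate convexity theorem: two integral solutions in a region can be interleaved into one whose cost and interaction with the outside are close to their averages.

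## 1 INTRODUCTION

In the fair clustering model of Chierichetti et al. (2017), the input is a set $P\subseteq\mathbb R^d$ of $n$ red and blue points, together with integers $1\le r\le b$. A set is *balanced* if the number of its points of either color is at least $r/b$ times the number of the other. The $(r,b)$-*fair $k$-median* problem asks for at most $k$ balanced clusters with centers in $P$, minimizing the total distance from points to their centers. An $(r,b)$-*fairlet decomposition* has the same objective, but uses any number of balanced groups of size at most $r+b$, with centers anywhere in $\mathbb R^d$. A good fairlet decomposition reduces fair $k$-median to ordinary $k$-median.

For $r=b$, fairlet decomposition is geometric bipartite matching, which has a near-linear time approximation scheme (Agarwal et al., 2022). Much less is known for $r<b$, where a group ties several matching edges together. Chierichetti et al. (2017) obtain an $O(t)$-approximation for $(1,t)$-fairlets from minimum-cost flow. Backurs et al. (2019) handle every fixed $(r,b)$ in near-linear time, with ratio $O(\log n)$. Most recently, Anonymous (2027) gave an acceleration framework that achieves ratio $t^{O(1/\gamma)}$ for $(1,t)$-fairlets in time $n^{1+O(\gamma)}$.

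That work asks how fast fair clustering can be while keeping a strong guarantee. Its ratio deteriorates as the running time approaches linear. It is therefore natural to ask whether accuracy has to be traded for speed at all.

**Our Contributions.** For fairlet decomposition in fixed dimension, there is no such trade-off. As in Anonymous (2027), we assume that the aspect ratio is polynomial in $n$.

**Theorem 1.1** (Approximation scheme). *Fix $d,r,b$ and $\varepsilon>0$. A randomized algorithm computes an $(r,b)$-fairlet decomposition of a balanced set of $n$ points in $\mathbb R^d$ with expected cost at most $1+\varepsilon$ times the optimum. Its expected running time is $n\cdot2^{(\log\log n)^{O(d)}}$.*

For $r<b$ and $d\ge3$, we know of no earlier approximation scheme with even polynomial running time. The proof rests on a structural result, stated formally as Theorem 3.1.

**Theorem 1.2** (Approximate convexity, informal). *Consider two solutions inside a cube of side $D$, each leaving some points to be grouped outside. There is a third solution that leaves nearly the average of these two point distributions. Its cost is at most $1+o(1)$ times the average cost, plus $n^{o(1)}D$, plus $O(D/\log^3n)$ per point left.*

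**Corollary 1.3.** *For fixed $d,r,b,\varepsilon$ and arbitrary $k$, a $(3+\varepsilon)$-approximate $(r,b)$-fair $k$-median clustering can be computed with high probability in time $n^{1+o(1)}$.*

The clusters are exactly balanced, and the ratio does not depend on $d$, $r$ or $b$. Our results are static and asymptotic. The hidden constants are large, and the proofs use that there are only two colors.

### 1.1 TECHNICAL OVERVIEW

A quadtree dynamic program must record which points leave each cube. When few points leave, a small table suffices. When many leave, the natural table has quasi-polynomial size. We replace it with a linear program that may take convex combinations of solutions in smaller cubes. The difficulty is to round such a combination. Choosing one solution per cube at random creates mismatches between neighbors that can cost as much as the optimum.

**Averaging Two Solutions.** We encode the difference of two solutions as a flow of a single commodity. Replacing pieces of this flow by straight segments shortens it, and its length can drop substantially at only a few scales. At any other scale, the flow consists mostly of nearly parallel strands.

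We group the strands into thin tubes and follow the first solution on half of the strands in each tube. To choose this half, we rank the $N$ strands of a tube along a random transverse direction and take a random cyclic interval of ranks. Two strands at distance $\ell$ exchange ranks at a rate inversely proportional to $\ell$. An exchange matters with probability $2/N$, and repairing it costs $O(\ell)$. The distance cancels, so the total repair is proportional to the sideways motion of the strands, which is small.

**The Approximation Scheme.** Rounding also incurs an additive error in each cube of the linear program. We therefore use that program only where a reference solution is dense enough to pay for it. Two issues remain. First, the optimum may send many points out of a cube in which the reference solution is sparse. A duality argument shows that a small linear program is nearly exact in that case. Second, dense and sparse regions may be nested many times. We separate them by growing boxes for a random amount of time.

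### 1.2 RELATED WORK

Ordinary $k$-median has a near-linear time approximation scheme in fixed dimension (Cohen-Addad et al., 2021). For fair $k$-median, known schemes take quasi-polynomial time (Wu et al., 2024) or time exponential in $k$ (Bandyapadhyay et al., 2024). Other algorithms allow small fairness violations (Bera et al., 2019; Bercea et al., 2019) or lose a factor $O(\log k)$ (Vakilian, 2026). Cohen-Addad (2020) gives a polynomial-time scheme for capacitated $k$-median in the plane.

Several of our tools have earlier sources. Shifted quadtrees with portals are due to Arora (1998), and our portal bound uses a harmonic sum in the manner of Fakcharoenphol et al. (2004). Andoni et al. (2014) combine cubes by linear programming for transportation cost, where convexity is automatic. Separating dense regions follows the spirit of Bartal et al. (2012), and our growing boxes adapt the ball construction of Sandier (1998) and Jerrard (1999). The choice of a straight scale is a coarse differentiation argument (Eskin et al., 2012). Interleaving parallel strands is a discrete analogue of the laminates used for divergence-free fields (Fonseca & Müller, 1999).

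## 2 PRELIMINARIES

We take $d\ge2$ and $\varepsilon$ small, and work in the real RAM model. In cost bounds, $O(\cdot)$ hides dependence on $d,r,b$ only. We assume that $n$ is large in terms of these constants and $\varepsilon$.

Instances with optimum zero are trivial. Otherwise, we scale the smallest nonzero distance to $n^2$ and round to integer coordinates, which changes costs by $O(n)$. Let $L=\Theta(\log n)$ be an integer with $2^L>n\cdot\operatorname{diam}(P)$, and set
$$\eta=2^{-\lceil4\log_2 L\rceil},\quad T=\eta^{-d-1},\quad \alpha=\frac{\varepsilon}{\log_2 T},\quad m=\lceil\alpha^{-4}\rceil,\quad K=\eta^{-(4d+3)(m+1)}.$$

**Definition 2.1** (Fairlet). *Let $\mathcal K=\{(x,y)\in\mathbb R_{\ge0}^2: rx\le by,\ ry\le bx\}$. A fairlet is a nonempty set of at most $r+b$ points whose vector of color counts lies in $\mathcal K$, together with a center. Its cost is the sum of the distances from its points to the center. We write $\operatorname{opt}(S)$ for the least cost of a partition of $S$ into fairlets.*

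The diameter of a fairlet is at most its cost. A fairlet is *contained* in a region if all its points are.

A *measure* assigns a red and a blue mass to finitely many locations, and $[S]$ is the counting measure of $S$. We write $|\mu|$ for the total absolute mass. We write $\|\mu\|$ for the least cost of transporting the positive part to the negative part, color by color. This is infinite if their totals differ. The same notation applies to scalar measures. A *pile* is a vector of $\mathcal K$ placed at one location.

**Lemma 2.2.**

1. *Every integer vector in $\mathcal K$ is a sum of count vectors of fairlets.*
2. *Let a family of fairlets have total count vector $t$, and let $t^*\in\mathcal K$. After removing at most $4\lceil b|t-t^*|\rceil$ suitable fairlets, the remaining total $t'$ satisfies $t^*-t'\in\mathcal K$.*
3. *Piles on the vertices of a rooted tree of length $\Lambda$ can be turned, at transport cost $O(\Lambda)$, into zero-cost fairlets and one pile of mass $O(1)$ at the root. This last pile is absent if the total is integral.*

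**Definition 2.3** (Partial solution). *Let $Q$ be a cube of side $D=D(Q)$. Its portals are the centers of its $\eta^{-d}$ subcubes of side $\eta D$. A state is a nonnegative measure on the portals. A partial solution $X$ for $S\cap Q$ groups some of these points into fairlets and exports each remaining point to a portal. Its state $\sigma_X$ counts the exported points. Its cost is the cost of its fairlets plus the distances to the portals.*

We may assume that centers lie in $Q$, since projecting them onto $Q$ does not increase the cost.

**Lemma 2.4** (Completion). *Let $Z$ be a multiset of fairlets on arbitrary locations, and let $\sigma$ be a state. Let $a$ consist of piles on a tree of length $\Lambda$ rooted at a portal. Suppose that*
$$v=\operatorname{cost}(Z)+\|[S\cap Q]-[Z]-a-\sigma\|<\infty.$$
*In near-linear time we can find a partial solution of cost at most $(1+\eta)v+O(\Lambda+\eta^{-d}D)$. Its state $\sigma'$ satisfies $|\sigma'-\sigma|=O(\eta^{-d})$, and $\sigma'=\sigma$ if $\sigma$ is integral.*

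Both lemmas are proved in Appendix A. We use the algorithm of Agarwal et al. (2022), which deterministically finds a $(1+\eta)$-approximate minimum-cost bipartite matching of $N$ points in time $N(\eta^{-1}\log N)^{O(d)}$.

## 3 AVERAGING TWO SOLUTIONS

We first give the formal version of Theorem 1.2.

**Theorem 3.1.** *Let $X,Y$ be partial solutions for the same integer points in a cube of side $D\le2^{O(L)}$. In near-linear time we can compute a random partial solution $Z$ with $|\sigma_Z-\frac12(\sigma_X+\sigma_Y)|=O(\eta^{-d})$ and*
$$\mathbb E\operatorname{cost}(Z)\le(1+O(\alpha))\frac{\operatorname{cost}(X)+\operatorname{cost}(Y)}2+O\big(L^{-3}D\,(K+|\sigma_X|+|\sigma_Y|)\big).$$

The algorithm partitions the cube into small pieces and chooses $X$ or $Y$ in each according to a sign. The next lemma supplies the signs. The *boundary* $\partial$ of a directed segment is $+1$ at its start and $-1$ at its end, and we extend it linearly to flows. Note that $\|\partial\Gamma\|$ is at most the length of the flow $\Gamma$, counted with multiplicity.

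**Lemma 3.2** (Signing). *Let $\Gamma$ consist of $M$ directed polygonal paths in a cube of side $D$, with total length $A\le\|\partial\Gamma\|+\Delta$. Consider disjoint cubes $c$ whose sides are at most $\eta^4D$ and take $O(L)$ distinct values. For each $c$, let $\Gamma_c$ be a set of at most $q$ segments of $\Gamma$ lying in $c$, where $q\ge1$. Let $A_0$ be the length of all other segments. In near-linear time we can draw signs $\chi_c$, each uniform in $\{\pm1\}$, such that*
$$\mathbb E\Big\|\sum_c\chi_c\,\partial\Gamma_c\Big\|=O\big(A_0+\alpha A+\alpha^{-3}(\Delta+\eta MD)+\eta^{-4d-2}qD\big).$$

We prove Lemma 3.2 in Appendix C and Theorem 3.1 in Appendix D.

## 4 THE APPROXIMATION SCHEME

The algorithm improves a given *reference* decomposition $\mathcal R$.

**Theorem 4.1.** *Given a fairlet decomposition $\mathcal R$ of $P$ with cost at most $2^L$, we can compute one with expected cost at most $\operatorname{opt}(P)+O(\varepsilon)\operatorname{cost}(\mathcal R)$, in expected time $n\cdot2^{(\log\log n)^{O(d)}}$.*

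To obtain Theorem 1.1, start with any decomposition centered at input points. Apply Theorem 4.1 for $O(\log n)$ rounds, always keeping the cheaper solution, and rescale $\varepsilon$. Corollary 1.3 is derived in Appendix B.

We use the thresholds
$$K_0=L^3K,\qquad K_1=L^{1+1/\varepsilon}K_0,\qquad K_2=K_1/\eta,\qquad \delta=(\varepsilon/\log K_2)^2.$$
For fixed $\varepsilon$, we have $\log K_2=O((\log\log n)^5)$. One point of each reference fairlet is designated as its *anchor*.

**The Skeleton.** Let $S$ be a set of at most $n$ integer points with a reference decomposition, and let $2^h$ be the least power of two exceeding its diameter. Build a quadtree down to unit cubes, with a root of side $2^{h+1}$. Place the faces at half-integer coordinates, shifted by a uniform vector in $\{0,\dots,2^h-1\}^d$ so that the root contains $S$.

Let $\operatorname{ref}(Q)$ be the cost of the reference fairlets contained in $Q$. The *skeleton* $\mathcal D$ consists of the cubes with $\operatorname{ref}(Q)>2^dK_1D(Q)$ and all their ancestors. Its *size* is $\sum_{Q\in\mathcal D}D(Q)$. A *leaf* is a nonempty cube outside $\mathcal D$ whose parent is in $\mathcal D$.

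**Lemma 4.2.** *In expected time $|S|\cdot2^{(\log\log n)^{O(d)}}$ we can compute a decomposition of $S$ with expected cost at most*
$$\operatorname{opt}(S)+O(\varepsilon)\operatorname{cost}(\mathcal R)+O(K)\,\mathbb E\operatorname{size}(\mathcal D).$$

The algorithm for Lemma 4.2 has three parts: a coarse program for each cube, tables, and a global program.

**The Coarse Program.** Fix a cube $Q$. Move each reference fairlet contained in $Q$ to the portal nearest its anchor, obtaining piles $a$. Move every other point of $Q$ to its nearest portal, obtaining a measure $e_Q$. For a large constant $C$, define the convex function
$$H_Q(\sigma)=C\big(\operatorname{ref}(Q)+\eta D|e_Q|+\eta^{-d}D\big)+\min_{a'}\big\{\|a+e_Q-a'-\sigma\|+C\eta D|a-a'|\big\},$$
where $a'$ ranges over piles on the portals. This is a linear program of polylogarithmic size.

**Lemma 4.3.**

1. *If $H_Q(\sigma)<\infty$, we can compute a partial solution of cost at most $(1+\eta)H_Q(\sigma)$, with state as in Lemma 2.4.*
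2. *Every partial solution $X$ satisfies*
$$H_Q(\sigma_X)\le\operatorname{cost}(X)+O\big(\operatorname{ref}(Q)+\eta D(|e_Q|+|\sigma_X|)+\eta^{-d}D\big).$$

**Tables.** An integral state is *light* if it has mass at most $K_2$ and uses at most $\lceil1/\delta\rceil^d+2d$ portals. There are $2^{(\log\log n)^{O(d)}}$ light states. For every nonempty $Q\notin\mathcal D$ and light $\sigma$, we store the cheapest of the following candidates, working bottom-up.

1. Choose one stored solution for each nonempty child. Export some of their exported points to form $\sigma$, and group the others into fairlets. A dynamic program over count vectors finds the best such grouping, with centers optimized within a factor $1+\eta$. Unit cubes are solved directly.
2. Use the solution from Lemma 4.3(1).

If $\mathcal D$ is empty, we return the root's entry for $\sigma=0$.

**The Global Program.** Otherwise, each leaf $c$ receives a state
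$$\sigma_c=\sum_X\lambda_X\sigma_X+\lambda_c\tau_c.$$
Here $X$ ranges over its stored solutions, $\tau_c$ is any state, and the weights are nonnegative and sum to one. Each $A\in\mathcal D$ receives a state $\sigma_A$ and piles $a_A$ on its portals. The root has state zero. We minimize
$$\sum_{\text{leaves }c}\Big(\sum_X\lambda_X\operatorname{cost}(X)+\lambda_cH_c(\tau_c)+L^{-2}D(c)|\sigma_c|\Big)+\sum_{A\in\mathcal D}\Big\|\sum_{c\text{ child of }A}\sigma_c-a_A-\sigma_A\Big\|.\tag{1}$$
This becomes a linear program after multiplying the variables of $H_c$ by $\lambda_c$. Appendix E bounds its value and rounds it using Theorem 3.1.

**Separating Dense Regions.** The skeleton may be too large, because a tiny dense cluster contributes all its ancestors. Appendix F removes such clusters in random boxes and applies Lemma 4.2 to each box separately. This proves Theorem 4.1.

## REFERENCES

P. K. Agarwal, H.-C. Chang, S. Raghvendra, and A. Xiao. Deterministic, near-linear ε-approximation algorithm for geometric bipartite matching. In *STOC*, 2022.

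A. Andoni, A. Nikolov, K. Onak, and G. Yaroslavtsev. Parallel algorithms for geometric graph problems. In *STOC*, 2014.

Anonymous. A new framework for fair k-median: Static and dynamic. Submitted to *ICLR*, 2027.

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

A. Backurs, P. Indyk, K. Onak, B. Schieber, A. Vakilian, and T. Wagner. Scalable fair clustering. In *ICML*, 2019.

S. Bandyapadhyay, F. V. Fomin, and K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. *J. Comput. Syst. Sci.*, 2024.

Y. Bartal, L.-A. Gottlieb, and R. Krauthgamer. The traveling salesman problem: Low-dimensionality implies a polynomial time approximation scheme. In *STOC*, 2012.

S. K. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. In *NeurIPS*, 2019.

I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, and M. Schmidt. On the cost of essentially fair clusterings. In *APPROX-RANDOM*, 2019.

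F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. In *NeurIPS*, 2017.

V. Cohen-Addad. Approximation schemes for capacitated clustering in doubling metrics. In *SODA*, 2020.

V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM*, 2021.

S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. In *STOC*, 2021.

A. Eskin, D. Fisher, and K. Whyte. Coarse differentiation of quasi-isometries I. *Ann. of Math.*, 2012.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.

I. Fonseca and S. Müller. A-quasiconvexity, lower semicontinuity, and Young measures. *SIAM J. Math. Anal.*, 1999.

R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.*, 1999.

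E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 1998.

A. Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409, 2026.

D. Wu, Q. Feng, and J. Wang. Approximation algorithms for fair k-median problem without fairness violation. *Theor. Comput. Sci.*, 2024.

## A EXTENDED PRELIMINARIES

*Proof of Lemma 2.2.* A vector $(x,y)\in\mathcal K$ with $x\le y$ is a nonnegative combination of $(r,b)$ and $(1,1)$. Remove the integer parts of both coefficients. The remainder lies in $\mathcal K$ and is coordinatewise smaller than $(r+1,b+1)$. If it is integral, it is zero or the count vector of a fairlet. The case $x>y$ is symmetric. This proves part 1.

For part 3, perform the same extraction at each vertex, from the leaves upward, and pass the remainder to the parent.

For part 2, note that $\mathcal K$ is defined by nonnegativity of the four integer functionals $x$, $y$, $bx-ry$ and $by-rx$. For each such functional $f$, remove $\lceil b|t-t^*|\rceil$ fairlets on which $f$ is positive, or all of them if there are fewer. Then $f(t')\le f(t)-b|t-t^*|$ or $f(t')=0$. In both cases $f(t')\le f(t^*)$. □

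*Proof of Lemma 2.4.* Apply Lemma 2.2(3) to the piles. If $\sigma$ is integral, so is their total, and no pile remains. Otherwise, add the last pile to $\sigma$. Its totals are now integral, so we can round its entries while preserving them, at transport cost $O(\eta^{-d}D)$.

For each color, approximately match the actual points to the locations required by the fairlets and the state. Substitute the matched points and apply the triangle inequality. □

## B FAIR k-MEDIAN VIA FAIRLET DECOMPOSITION

We follow the reduction of Chierichetti et al. (2017). Let $\mathrm{OPT}$ be the fair $k$-median optimum. Lemma 2.2(1) splits each optimal cluster into fairlets, so $\operatorname{opt}(P)\le\mathrm{OPT}$. By repeating Theorem 1.1, we obtain a decomposition of cost $F\le(1+O(\varepsilon))\mathrm{OPT}$ with high probability.

Move each point to its fairlet's center. The resulting $k$-median instance, with candidate centers $P$, has optimum at most $F+\mathrm{OPT}$. Cohen-Addad et al. (2021) give a randomized $(1+\varepsilon)$-approximation for such instances in time $n\operatorname{polylog}n$, for fixed $d$ and $\varepsilon$. Assign each whole fairlet to the chosen center nearest its own. The clusters are balanced, and their cost is at most
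$$F+(1+\varepsilon)(F+\mathrm{OPT})\le(3+O(\varepsilon))\mathrm{OPT}.$$
Rescaling $\varepsilon$ proves Corollary 1.3. □

## C PROOF OF THE SIGNING LEMMA

**Local Directions.** Take a randomly shifted grid of side $\eta^2D$. For each cell $z$, let $V_z$ be the sum of the displacement vectors of the portions of $\Gamma$ in $z$. Call the direction of $V_z$ *vertical* in $z$, choosing any direction if $V_z=0$. The *excess* of a curve is its length minus its vertical advance. The total excess of $\Gamma$ is $E=A-\sum_z|V_z|$.

By transportation duality, some 1-Lipschitz function increases along the paths by a total of $\|\partial\Gamma\|$. Convolve it with a smooth kernel of radius $\eta D$. Its values change by at most $\eta D$. Its gradient still has norm at most one, and now varies by $O(\eta)$ within a cell. Integrating the gradient along $\Gamma$ gives
$$\|\partial\Gamma\|\le2\eta MD+\sum_z|V_z|+O(\eta A).$$
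Hence $E\le\Delta+2\eta MD+O(\eta A)$.

Let $J$ be the total horizontal variation of $\Gamma$. Since $\sin\theta\le\alpha^2+(1-\cos\theta)/\alpha^2$, we have
$$J\le\alpha^2A+E/\alpha^2.$$

**Tubes and Strands.** In each cell, take a randomly shifted tiling by boxes of height $h=\alpha\eta^2D$ and horizontal sides $\alpha h$. The boxes lying inside the cell are *tubes*. There are $O(\eta^{-3d})$ tubes, and the expected length of $\Gamma$ outside them is $O(\alpha A)$.

A *strand* is a maximal subpath in a tube that runs from its bottom to its top. Any other maximal subpath either has nonpositive advance, or has an endpoint on a side wall or at an end of a path of $\Gamma$. In the first case, its length is at most its excess. In the second, its length is at most its excess plus $h$. The expected number of side-wall crossings is $O(J/(\alpha h))$. Thus the expected length outside strands is
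$$O(\alpha A+E+J/\alpha+Mh).\tag{2}$$

Call a point of a strand *bad* if it lies in a subarc whose excess is more than half its length. Such subarcs can be chosen to cover the bad set with multiplicity at most two. The total bad length is therefore at most $4E$.

Between any two good points, the advance is at least half the arc length. Replace bad intervals by straight segments, using vertical segments at the two ends of a strand. Each strand becomes the graph of an $O(1)$-Lipschitz function $\gamma_i:[0,h]\to\mathbb R^{d-1}$. This changes $O(E)$ length, and increases neither length nor horizontal variation.

Discard all strands in any tube with at most $N_0=q\eta^{-d-2}$ strands. In every other tube, discard at most one strand to make their number $N$ even. The discarded length is $O(\eta^{-4d-2}qD)$.

**Signing the Strands.** In each remaining tube, draw a horizontal standard Gaussian vector $u$ and a uniform offset $o\in\mathbb Z_N$. At height $t$, rank the strands by $\langle u,\gamma_i(t)\rangle$, breaking ties by index. Rank $j$ receives sign $+1$ if $(j+o)\bmod N<N/2$, and $-1$ otherwise.

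Consider the flow obtained by weighting each strand with its current sign. At the bottom and at the top, half of the signs are positive. The boundary at these two faces therefore has transport cost $O(\alpha hN)$, which sums to $O(\alpha A)$.

The rest of the boundary comes from changes of order. We decompose each change into adjacent transpositions of the pairs whose order reverses. A transposition of $i$ and $j$ changes their signs with probability $2/N$ over $o$. If it does, it contributes transport cost $2|w(t)|$, where $w=\gamma_i-\gamma_j$.

Where $w\ne0$, its direction turns at speed at most $|w'|/|w|$. The hyperplane $u^\perp$ separates two directions with probability equal to their angle divided by $\pi$. The expected sum of $|w(t)|$ over the transpositions of this pair is thus at most $\int|w'|$. The expected cost in the tube is at most
$$\frac4N\sum_{i<j}\int|\gamma_i'-\gamma_j'|\le4\sum_i\int|\gamma_i'|.$$
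Over all tubes, the boundary of the signed strands has expected norm $O(\alpha A+J)$.

**Signing the Cubes.** Suppose that $c$ lies inside a remaining tube. Estimate the rank of its center, at the center's height, from $\eta^{-2}$ randomly sampled strands. The expected error is $O(\eta N)$. Let $\chi_c$ be the sign of the estimated rank, which is uniform because of $o$.

All other cubes receive independent uniform signs. The expected length of $\Gamma$ in cubes that lie inside no tube is $O(\alpha A)$, since $\eta^4D/(\alpha h)\le\alpha$.

Let $c$ have side $\rho$ and lie in a remaining tube. A strand is *near* $c$ if, at the height of the center, it is within distance $\rho/\eta$ of the center. Call $c$ *crowded* if at least $\eta N$ strands are near it.

Suppose that $c$ is not crowded, and fix a strand point $x\in c$. The horizontal displacement to another strand, measured from $x$ or from the center, differs by $O(\rho)$. For a strand that is not near, these two displacements make an angle $O(\eta)$. The ranks of $x$ and the center therefore differ by $O(\eta N)$ in expectation. The sign at $x$ differs from $\chi_c$ with probability $O(\eta)$.

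If $c$ is crowded, then strands of total length at least $\eta N_0\rho$ lie within distance $O(\rho/\eta)$ of it, whereas $\Gamma_c$ has length $O(q\rho)$. Any point is this close to only $O(L\eta^{-d})$ of the disjoint cubes. Hence the sets $\Gamma_c$ of crowded cubes have total length
$$O\Big(\frac q{\eta N_0}\,L\eta^{-d}A\Big)=O(\eta LA)=O(\alpha A).$$

We have shown that $\sum_c\chi_c\Gamma_c$ differs from the signed strands by a flow whose expected length is at most (2) plus $O(A_0+\eta^{-4d-2}qD)$. Add this to the boundary norm of the signed strands, and substitute the bounds on $E$ and $J$. The lemma's inequality follows.

The algorithm does not compute the transpositions. It splits each segment among polylogarithmically many tubes, finds the bad intervals by scanning each strand, and samples ranks. This takes near-linear time. □

## D PROOF OF THEOREM 3.1

Let $W=\operatorname{cost}(X)+\operatorname{cost}(Y)$. Fairlets of $X$ and $Y$ are treated as distinct objects, as are coincident points.

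**Fairlets as Flows.** If a fairlet $F$ has $x$ red and $y$ blue points, the intervals $[rx,bx]$ and $[ry,by]$ intersect. We can therefore give every point an integer *load* in $[r,b]$ so that the two colors have equal total load. Let $\Phi_F$ be a flow of $O(1)$ unit segments from red to blue points that realizes these loads. Its length is $O(\operatorname{diam}F)$.

### D.1 CHOOSING A SCALE

Take a fresh, uniformly shifted quadtree with a root of side $2D$, and allow cubes of side below one. A point in a cube $c$ is *inner* if it has a fairlet in both solutions and both are contained in $c$. Otherwise it is *outer*. Let $\operatorname{out}(c)$ count the outer points.

Let $\operatorname{flux}(c)$ count those outer points that belong to a fairlet of diameter at most $D(c)$ not contained in $c$. The other outer points are *long*. Each long point is exported or belongs to a fairlet of diameter greater than $D(c)$.

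Define, summing over all cubes,
$$U=\sum_cD(c)\operatorname{flux}(c)+W+D(K+|\sigma_X|+|\sigma_Y|).$$
A grid of side $\rho$ cuts $F$ with probability $O(\operatorname{diam}F/\rho)$, and flux vanishes below side one. Hence
$$\mathbb E\,U=O\big(LW+D(K+|\sigma_X|+|\sigma_Y|)\big).$$

Put $q_k=K\eta^{(4d+3)k}$ for $0\le k\le m+1$. Let $\mathcal S_0$ consist of the root. To obtain $\mathcal S_k$, partition each $B\in\mathcal S_{k-1}$ into the maximal cubes $c$ with $D(c)\le\eta^4D(B)$ and $\operatorname{flux}(c)\le q_k$. We claim that
$$\sum_{c\in\mathcal S_k}D(c)\big(q_k+\operatorname{out}(c)\big)=O(U).\tag{3}$$

Consider first the terms $q_kD(c)$. Cubes whose quadtree parent has flux above $q_k$ contribute $O(U)$. The other cubes have side exactly $\eta^4D(B)$, and contribute at most $\eta q_{k-1}D(B)$ inside $B$. Induction on $k$ bounds these terms. The terms $D(c)\operatorname{out}(c)$ are bounded using the definitions of flux and of long points. This proves (3).

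Let $\partial_c$ be the sum of $\partial\Phi_F$ over the fairlets of $X$ contained in $c$, minus the corresponding sum for $Y$. For each cube in these partitions, we construct at most $b\cdot\operatorname{out}(c)$ segments, called its *chords*, with the following property:

> (∗) The boundary of the chords equals $\partial_c$ at each outer point, and lies between $0$ and $\partial_c$ at each inner point.

We work from fine to coarse. For $B\in\mathcal S_{k-1}$, form a flow $\widehat\Gamma_B$ from the chords of its cubes in $\mathcal S_k$. Add $\Phi_F$ for every fairlet contained in $B$ but in none of these cubes, reversed if $F$ belongs to $Y$. For $B\in\mathcal S_{m+1}$, use all contained fairlets.

Decompose $\widehat\Gamma_B$ into cycles and paths from positive to negative boundary. Let $\Gamma_B$ consist of the paths having an endpoint that is outer in $B$. There are at most $b\cdot\operatorname{out}(B)$ of them. The chords of $B$ are a $(1+\eta)$-approximate matching from their starts to their ends. Property (∗) follows by induction.

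Define $\Delta_B=\operatorname{length}(\widehat\Gamma_B)-\|\partial\Gamma_B\|\ge0$, and let $\Delta_k=\sum_{B\in\mathcal S_{k-1}}\Delta_B$. Let $A_k$ be the total chord length in $\mathcal S_k$. Let $N_k$ be the cost of the fairlets contained in a cube of $\mathcal S_{k-1}$ but in none of $\mathcal S_k$. Then
$$A_{m+1}=O(W),\qquad\sum_kN_k\le W,\qquad A_{k-1}\le(1+\eta)\big(A_k+O(N_k)-\Delta_k\big).$$
Since $\eta m\le1$, every $A_k$ is $O(W)$, and $\sum_k\Delta_k=O(W)$. We may therefore choose $1\le k\le m$ with
$$N_k+N_{k+1}+\Delta_k=O(\alpha^4W).\tag{4}$$
From now on, cubes of $\mathcal S_{k-1}$ are *blocks*, and cubes of $\mathcal S_k$ are *pieces*.

### D.2 CHOOSING BETWEEN THE TWO SOLUTIONS

In each block $B$, apply Lemma 3.2 to $\Gamma_B$ with $q=bq_k$. For each piece $c$ of side at least one, let $\Gamma_c$ consist of its chords that lie in $\Gamma_B$, keeping only $q$ if there are more. Smaller pieces have only zero-length chords and receive independent signs.

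We bound the length of $\widehat\Gamma_B$ outside the sets $\Gamma_c$, summed over blocks. The parts outside $\Gamma_B$ contribute at most $\Delta_k$, and the added fairlet flows contribute $O(N_k)$. The limit $q$ excludes at most $b$ chords per long point of a piece, each of length $O(D(c))$. Such a point is either outer in its block or belongs to a fairlet of diameter above $D(c)$ counted in $N_k$. By (3), the total is $O(\Delta_k+N_k+\eta U)$.

Let $\partial'_c$ be the boundary of all chords of $c$. In each block, take a minimum-cost integral flow with boundary $\sum_{c\subseteq B}\chi_c\partial'_c$. Call their sum $\Xi$. By Lemma 3.2, (3), (4), and $q_k=\eta^{4d+3}q_{k-1}$,
$$\mathbb E_\chi\operatorname{length}(\Xi)=O(\alpha W+\alpha^{-3}\eta U).\tag{5}$$

In each piece, *choose* the contained fairlets of $X$ if $\chi_c=1$, and those of $Y$ otherwise. A chosen fairlet is *broken* if it contains an outer point or a chord endpoint of its piece. We keep the other chosen fairlets. Each fairlet contained in a piece is chosen with probability $1/2$.

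A piece has $O(\operatorname{out}(c))$ broken fairlets. Each is counted in $N_{k+1}$ or has diameter $O(\eta^4D(c))$. Their total diameter is therefore $O(N_{k+1}+\eta U)$.

### D.3 REPAIRING THE CHOICE

Let $\tau(p)$ be half the number of fairlets through $p$ that are contained in a block. Reset $\tau(p)$ to zero on the points of kept fairlets, where it was one. Consider the half-integral flow
$$\Psi=\sum_{F\text{ broken}}\Phi_F+\frac12\sum_{F\text{ counted in }N_k}\Phi_F-\frac12\,\Xi.$$
Its expected length also satisfies the bound in (5).

We claim that each red point $p$ has net outflow in $[r\tau(p),b\tau(p)]$, and each blue point has net inflow in that interval. Indeed, the chosen fairlets in a piece have the average boundary of its contained fairlets in the two solutions, plus $\frac12\chi_c\partial_c$. At outer points, (∗) shows that $-\frac12\Xi$ cancels this extra term. At inner points outside kept fairlets, it leaves a load between the loads in $X$ and $Y$. On kept fairlets, $\partial\Psi$ vanishes. This proves the claim.

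Decompose $\Psi$ into red-to-blue paths and cycles. Distribute the mass $\tau(p)$ among the paths with endpoint $p$, in proportion to their flow. A path with flow $f$ receives mass in $[f/b,f/r]$ from each end. Moving its red mass to its blue end therefore creates a pile. The total transport cost is at most the length of $\Psi$.

Since $\Psi$ is half-integral, its support has a spanning forest of at most twice its length. Apply Lemma 2.2(3) to each tree. Every tree lies in one block, and $\tau$ is integral at the inner points of that block. A pile can thus remain only if the tree contains an outer point of the block. In that case, we use such a point as the root.

We must still handle these remaining piles and the fairlets contained in no block. For every cube $A$ that is a block or an ancestor of one, place a grid of spacing $\eta D(A)$ in the concentric cube of side $3D(A)$. Join the grid points to the center of $A$, and join that center to its parent's center. Attach the resulting tree to a portal of the original cube. Its length is $O(\eta^{-d}\sum_BD(B))=O(\eta U)$.

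Move each remaining pile to its block's grid, at total cost $O(\eta U)$. For a fairlet $F$ contained in no block, pick a point of $F$, lying in a block $B$. Take the first cube on the path from $B$ to the root whose side is at least $\operatorname{cost}(F)$, or the root if there is none. Move $\frac12[F]$ to the point of that cube's grid nearest the center of $F$. This costs
$$\tfrac12\operatorname{cost}(F)+O\big(\eta\operatorname{cost}(F)+\eta D(B)\big),$$
and the error terms sum to $O(\eta U)$ by (3).

Finally, carry out each export of $X$ and $Y$ with weight $1/2$. All points are now accounted for by fairlets, piles on one tree, and the state $\frac12(\sigma_X+\sigma_Y)$. The expected cost is at most $W/2+O(\alpha W+\alpha^{-3}\eta\,\mathbb EU)$. Since $\alpha^{-3}\eta\le L^{-3}$, Lemma 2.4 gives the required partial solution.

We construct only the cubes that contain points, and compute $\Xi$ approximately. The algorithm uses polylogarithmically many passes of path decomposition, matching and tree traversal, so it runs in near-linear time. □

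## E PROOF OF LEMMA 4.2

### E.1 THE COARSE PROGRAM

*Proof of Lemma 4.3(1).* Collapse each contained reference fairlet to its anchor, at transport cost $O(\operatorname{ref}(Q))$. Let $a'$ attain the minimum in $H_Q(\sigma)$. At each portal $z$, apply Lemma 2.2(2) to its fairlets with target $a'(z)$. Move the points of the $O(1+|a(z)-a'(z)|)$ removed fairlets to $z$. Move the points counted by $e_Q$ to their portals as well.

Subtracting the retained fairlets from $a'(z)$ leaves a pile. Transporting the moved points to these piles and to $\sigma$ costs $\|a+e_Q-a'-\sigma\|$. Apply Lemma 2.4 with a star on the portals, and take $C$ large enough. □

*Proof of Lemma 4.3(2).* Let $a^\circ$ and $e^\circ$ be the measures $a$ and $e_Q$ before the move to portals, so that $a^\circ$ lies on the anchors. Put $\nu=e^\circ-\sigma_X$. For $f\ge0$, define
$$G(f)=\min_{a'}\big\{\|a^\circ+\nu-a'\|+f|a^\circ-a'|\big\},$$
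where $a'$ ranges over piles on the points, the portals and the centers of $X$. The solution $X$ shows that $G(0)\le\operatorname{cost}(X)+O(\operatorname{ref}(Q))$. We will prove
$$G(f)\le G(0)+3f|\nu|.\tag{6}$$
This suffices. Moving everything to portals adds at most $\sqrt d\,\eta D(|a^\circ-a'|+|\nu|)$ to the transport cost, so we can take $f=(C+\sqrt d)\eta D$.

The polar cone of $\mathcal K$ is
$$\mathcal K^\circ=\{y:by_1+ry_2\le0,\ ry_1+by_2\le0\}.$$
By linear programming duality, $G(f)$ is the maximum of $\langle\varphi,\nu\rangle+\langle y,a^\circ\rangle$. Here both coordinates of $\varphi$ are 1-Lipschitz, and at every location $y\in\mathcal K^\circ$ and $|y-\varphi|_\infty\le f$.

Take a maximizer. Set $p=\varphi+(f,f)$, so that $y\le p\le y+(2f,2f)$. Writing $x^-=\max(0,-x)$, define
$$\psi_1=\min\{p_1,\tfrac rb\,p_2^-\},\qquad\psi_2=\min\{p_2,\tfrac rb\,p_1^-\}.$$
Both functions are 1-Lipschitz. They have three further properties at every location.

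- **$\psi\in\mathcal K^\circ$.** This is clear if both coordinates are nonpositive. If $\psi_1>0$, then $\psi_2=p_2<0$ and $\psi_1\le\frac rb|\psi_2|$. The other case is symmetric.
- **$|\psi-\varphi|_\infty\le3f$.** We have $\psi_1\le\varphi_1+f$ and $\frac rbp_2^-\ge\frac rby_2^--2f\ge y_1-2f\ge\varphi_1-3f$. The second coordinate is symmetric.
- **$\langle\psi,v\rangle\ge\langle y,v\rangle$ for all $v\in\mathcal K$.** This is clear if $\psi=p$. Otherwise, suppose that $\psi_1<p_1$. Then $p_1>0$ and $\psi=\min(p_2,0)\cdot(-r/b,1)$. Write $v=s(b,r)+s'(0,1)$ with $s,s'\ge0$. Now $\langle\psi,v\rangle=s'\min(p_2,0)$, while $\langle y,v\rangle$ is at most both $0$ and $s'p_2$.

Thus the pair $(\psi,\psi)$ is feasible for the dual of $G(0)$, with value at least $G(f)-3f|\nu|$. This proves (6). □

### E.2 BOUNDING THE GLOBAL PROGRAM

Fix an optimal decomposition $\mathcal O$ of $S$, independently of the quadtree. Let $o(Q)$ be the cost of its fairlets contained in $Q$. The other points of $Q$ are its *exports*, and $x(Q)$ is their number. Call $Q$ *light* if $x(Q)\le K_2$, and *heavy* otherwise. The usual cutting probability gives
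$$\mathbb E\sum_QD(Q)\big(x(Q)+|e_Q|\big)=O(L\operatorname{cost}(\mathcal R)).\tag{7}$$

**Claim E.1.** *We can send the exports of every cube $Q$ to portals, at total distance $\operatorname{err}(Q)$, so that light cubes have light states and $\mathbb E\sum_Q\operatorname{err}(Q)=O(\varepsilon)\operatorname{cost}(\mathcal R)$.*

*Proof.* Heavy cubes use the nearest portals. In a light cube, take a grid of $\lceil1/\delta\rceil^d$ points. For each facet, add a uniformly random export whose fairlet is cut by the facet's hyperplane, if there is one. Send each export to the nearest selected location, and then to the portal nearest that location. By (7), all moves to nearest portals have expected total cost $O(\eta L)\operatorname{cost}(\mathcal R)$.

Fix a point $p$ and an axis-parallel half-integer hyperplane $\Pi$ cutting its fairlet. Condition on the shift in the directions parallel to $\Pi$. The hyperplane belongs to the grid of side $2^j$ with probability $2^{-j}$. If it does, and $2^j>\operatorname{dist}(p,\Pi)$, then the cube $Q_j$ containing $p$ is determined and has a facet in $\Pi$. These possible cubes are nested.

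List their points whose fairlets are cut by $\Pi$, in order of first appearance. Let the $i$th first appear in $Q_{j(i)}$. Its distance from $p$ is $O(2^{j(i)})$. In a light $Q_j$, it is selected with probability at most $1/i$, and only if $i\le K_2$. The expected contribution of $(p,\Pi)$ is therefore at most a constant times
$$\sum_{i\le K_2}\frac1i\sum_{j\ge j(i)}2^{-j}\min\{\delta2^j,2^{j(i)}\}=O\big(\delta\log(1/\delta)\log K_2\big)=O(\varepsilon).$$
A fairlet $F$ gives $O(\operatorname{diam}F)$ such pairs. Summing over the fairlets proves the claim. □

Let $\sigma_Q^*$ be the resulting state, and put
$$s(Q)=\operatorname{err}(Q)+L^{-2}D(Q)\big(x(Q)+|e_Q|\big).$$
Then $\mathbb E\sum_Qs(Q)=O(\varepsilon)\operatorname{cost}(\mathcal R)$.

We show by induction that, for every light $Q\notin\mathcal D$, the table entry at $\sigma_Q^*$ costs at most
$$(1+\eta)\,o(Q)+O\Big(\sum_{Q'\subseteq Q}s(Q')\Big).\tag{8}$$
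This is immediate for unit cubes. If all children are light, the first kind of candidate can group their exports as $\mathcal O$ does. The detours cost at most $\operatorname{err}(Q)$ plus the children's values of $\operatorname{err}$. Each cube is charged at most twice in this way.

If some child $c$ is heavy, use the second candidate. We have
$$\operatorname{ref}(Q)+\eta^{-d}D(Q)=O(K_1D(Q))=O(\eta\,x(c)D(c))=O(s(c)).$$
Lemma 4.3 then gives (8). For a heavy leaf $c$, the same calculation gives $H_c(\sigma_c^*)\le o(c)+O(s(c))$.

If $\mathcal D$ is empty, (8) at the root proves Lemma 4.2. Otherwise, use the states $\sigma_Q^*$ in (1). Represent each remaining fairlet of $\mathcal O$ by a pile in the smallest cube containing it, at the portal nearest its center. This is feasible, so the expected optimum of (1) is at most $\operatorname{opt}(S)+O(\varepsilon)\operatorname{cost}(\mathcal R)$.

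### E.3 ROUNDING AND RUNNING TIME

Fix a leaf $c$ of side $D$. By Carathéodory's theorem, we may assume that only $O(\eta^{-d})$ weights $\lambda_X$ are nonzero. Round them down to multiples of $1/T$. Transfer each removed weight to the term $H_c$, *at the same state* $\sigma_X$.

The state $\sigma_c$ is unchanged, and the total transferred weight is $O(\eta)$. By convexity and Lemma 4.3(2), the objective increases by
$$O\big(\eta\operatorname{ref}(c)+\eta D(|e_c|+|\sigma_c|)+\eta^{-d}D\big).$$
Now $\lambda_c$ is also a multiple of $1/T$. If it is positive, realize the new $\tau_c$ by Lemma 4.3(1).

We have obtained $T$ equally weighted partial solutions. Average them in pairs using Theorem 3.1, for $\log_2T$ rounds. The expected mean cost grows by a factor $(1+O(\alpha))^{\log_2T}=1+O(\varepsilon)$, plus
$$O\big(L^{-3}\log T\cdot D(K+|\sigma_c|)\big)\le KD+\varepsilon L^{-2}D|\sigma_c|.$$
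All these terms in $|\sigma_c|$ are covered by the corresponding term of (1).

The resulting state is within $O(\eta^{-d}\log T)$ of $\sigma_c$. The count vector of $S\cap c$ minus the total of $\sigma_c$ lies in $\mathcal K$. Apply Lemma 2.2(2) with this vector as the target. At additional cost $O(KD)$, we obtain exactly the state $\sigma_c$, together with one pile in $c$.

Join these piles and the piles $a_A$ along the skeleton. This gives a tree of length $O(\eta^{-d}\operatorname{size}(\mathcal D))$. The second sum in (1) pays for transporting the leaf states to the piles $a_A$. Lemma 2.4 at the root, with state zero, now gives a fairlet decomposition of $S$. The cost bound of Lemma 4.2 follows from (7) and $\sum_c\operatorname{ref}(c)\le\operatorname{cost}(\mathcal R)$.

**Running Time.** Every point belongs to $O(L)$ cubes, so the tables and the rounding meet the time bound. For (1), we use the following result of Dong et al. (2021). Consider a linear program with $N$ bounded variables and linearly independent equations, whose data and inverse inner radius are polynomially bounded. Suppose we are given a width-$w$ tree decomposition of the graph joining equations that share a variable. Then a feasible point with any prescribed inverse-polynomial additive error can be found in expected time $\tilde O(Nw^2)$.

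Our program has $O(\eta^{-d})$ equations per cube. Each variable occurs only in equations of one cube and its parent, so $w=O(\eta^{-d})$. Add two opposite slack variables to each equation, with a large polynomial price, and give all variables sufficiently large polynomial upper bounds. This ensures the rank and radius conditions. The total slack of the computed solution is below any prescribed inverse polynomial.

Carry this slack through the rounding as an error measure. It adds $o(1)$ to the cost. Exact totals are needed only to conclude that an integer vector is nonnegative or belongs to $\mathcal K$. An integer vector within distance $1/(2b)$ of either cone belongs to that cone, so the output is still exactly balanced. □

## F PROOF OF THEOREM 4.1

We repeatedly solve the instance inside a box and then *collapse* each resulting fairlet, moving its points to the integer point nearest its center. Collapsed fairlets replace the old ones in the reference decomposition and have cost zero. Their points remain available to later subproblems.

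At the end, we move all points back. By the triangle inequality, the final cost is at most the sum of the costs of all subproblem solutions. There are $O(L)$ stages, so rounding the centers adds only $O(nL)\le\varepsilon\operatorname{opt}(P)$.

### F.1 GROWING BOXES

Use a fixed dyadic grid. For a cube $c$, let $w(c)$ be the cost of the current reference fairlets that are anchored in $c$ and have diameter at most $\sqrt d\,D(c)$. Call $c$ *dense* if $w(c)>K_1D(c)$. Let $w^+(c)$ be the sum of $w$ over $c$ and its $3^d-1$ neighbors of the same size. These quantities can only decrease.

At stage $j=0,\dots,L$, a cube $c$ of side $2^j$ is *triggered* if it contains a dense cube and $w^+(c)\le K_02^j$. The *seeds* are the maximal dense cubes inside triggered cubes. A seed $i$ has center $z_i$ and radius $\rho_i=2\sqrt d\,D(i)$.

For a set $A$ of seeds, let $\rho(A)=\sum_{i\in A}\rho_i$, and let $z(A)$ be their mean center weighted by $\rho_i$. Let $B_t(A)$ be the $\ell_\infty$ ball with center $z(A)$ and radius $e^t\rho(A)$. We call it a *box*. At time $t$, start with singleton sets and merge sets whose boxes intersect, until the boxes are disjoint.

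**Claim F.1.** *The outcome does not depend on the order of merges. As $t$ increases, the sets coarsen and their boxes grow by inclusion. For $t\le t_{\max}=(\ln L)/\varepsilon$, all radii are $O(2^j/L)$.*

*Proof.* Absorb $e^t$ into the radii. We first show that every set $A$ formed by merging satisfies $B_t(A')\subseteq B_t(A)$ for all nonempty $A'\subseteq A$. Equivalently,
$$\rho(A')\,|z(A')-z(A)|_\infty\le\rho(A')\big(\rho(A)-\rho(A')\big).$$
Suppose that $A$ merges sets of radii $R_1,R_2$, and that $A'$ takes radii $a_1,a_2$ from them. Their centers are within distance $R_1+R_2$. By induction, the left side is at most
$$a_1(R_1-a_1)+a_2(R_2-a_2)+|a_1R_2-a_2R_1|.$$
The last term is at most $a_1(R_2-a_2)+a_2(R_1-a_1)$, which proves the inequality.

By induction on merges, any set formed in one run is now contained in a final set of any other run at the same or a later time. This proves the first two assertions.

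A box of radius at most $2^j/8$ meets a triggered cube and lies within that cube and its neighbors. Its seeds have total weight $w$ at most $K_02^j$. Its radius is therefore $O(e^tK_02^j/K_1)=O(2^j/L)$. Singleton boxes satisfy this bound too, so induction on merges proves the last assertion. □

Draw $t\in[0,t_{\max}]$ with density $f(t)=\varepsilon e^{-\varepsilon t}/(1-1/L)$. The boxes can be computed in near-linear time, using a dynamic range tree to find intersections. In each box, apply Lemma 4.2 to the points of the contained reference fairlets, and collapse the result. After stage $L$, apply Lemma 4.2 to the entire current instance. The subproblems have total size $O(nL)$.

### F.2 BOUNDING THE SKELETONS

After a stage, its triggered cubes contain no dense cube. Thus, at stage $j$, every cube $c$ of side below $2^j$ that still contains a dense cube originally satisfied $w^+(c)>K_0D(c)$. The side lengths of all such cubes sum to $O(L\operatorname{cost}(\mathcal R)/K_0)$.

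Every skeleton cube of a stage-$j$ subproblem has side below $2^j$. By the definition of the skeleton, it meets a fixed-grid cube of the same size that contains a dense cube and meets the subproblem's box. A fixed-grid cube $c$ is charged $O(1)$ times per stage, because it meets only $O(1)$ disjoint boxes of radius $\Omega(D(c))$.

After stage $L$, no dense cube remains, so the final skeleton is empty. All skeletons together have size $O(L^2\operatorname{cost}(\mathcal R)/K_0)$. Their contribution in Lemma 4.2 is $O(\operatorname{cost}(\mathcal R)/L)$. Moreover, the reference costs of the subproblems sum to at most $\operatorname{cost}(\mathcal R)$.

### F.3 BOUNDING THE COST OF SEPARATION

Fix a stage and an optimal decomposition $\mathcal O$ of the current instance. For a box $B$ of radius $\rho_B$, let $x_B$ count the optimal and reference fairlets with points both inside and outside $B$. Put $Y=\sum_B\rho_Bx_B$. Let $I$ and $I'$ be the costs of the optimal and reference fairlets, respectively, that are contained in boxes. We make two observations.

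First, the optima of this stage's subproblems sum to at most $I+O(Y)$. The optimal and reference fairlets contained in $B$ cover sets differing in $O(x_B)$ points. Discard the contained optimal fairlets that use a point outside the subproblem. Apply Lemma 2.2(2), with the subproblem's count vector as the target. The $O(x_B)$ uncovered points are balanced, and grouping them costs $O(\rho_Bx_B)$.

Second, collapsing decreases the optimum of the whole instance by at least $I-O(Y)$. In each box, apply Lemma 2.2(2) to the collapsed fairlets. Take as the target the count vector of the optimal fairlets contained in $B$. This frees $O(x_B)$ points. They can fill the places in $B$ needed by the crossing optimal fairlets, with a balanced set left over. The repair costs $O(\rho_Bx_B)$, and the other collapsed fairlets cost nothing.

It remains to bound $Y$. For each ordered pair $p,p'$ in an optimal or reference fairlet, measure the part of the segment $pp'$ inside the box containing $p$, if there is one. Let $g(t)$ be the sum of these lengths. By Claim F.1, $g$ is nondecreasing. Between merges, each radius grows at a rate equal to itself, so $g'(t)\ge Y(t)$ almost everywhere. Also, $g=O(I+I'+Y)$ and $g(t_{\max})=O(\operatorname{cost}(\mathcal R))$.

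Integration by parts gives
$$\mathbb EY\le\int f\,dg\le f(t_{\max})g(t_{\max})+\varepsilon\,\mathbb Eg.$$
For small $\varepsilon$, it follows that
$$\mathbb EY=O(\varepsilon)\,\mathbb E[I+I']+O(\varepsilon/L)\operatorname{cost}(\mathcal R).$$

Now sum over the stages. The second observation gives $\sum I\le\operatorname{opt}(P)+O(\sum Y)$, and clearly $\sum I'\le\operatorname{cost}(\mathcal R)$. Hence $\mathbb E\sum Y=O(\varepsilon)\operatorname{cost}(\mathcal R)$.

By both observations, the optima of all subproblems, including the final one, have expected sum at most $\operatorname{opt}(P)+O(\varepsilon)\operatorname{cost}(\mathcal R)$. Together with Lemma 4.2 and Section F.2, this proves Theorem 4.1. □
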